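# Proportionally Fair Euclidean Clustering Below Factor 2 in Every Dimension, with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $k$ centers for $n$ agents is $\rho$-proportionally fair if no $n/k$ agents can all reduce their distance by a factor of more than $\rho$ by moving to one new center. Micha and Shah showed that $\rho=2$ is achievable in Euclidean space when centers may be placed anywhere. In unbounded dimension, their polynomial-time algorithm achieves any constant factor above 2.

We show that, in the same model, an arbitrarily small slack in the coalition size yields a factor below 2 that does not depend on $n$, $k$ or the dimension. For every fixed $\delta\in(0,1]$, we compute in polynomial time $k$ centers that achieve the factor $2-\Omega(1/\log(2/\delta))$ against all coalitions of at least $(1+\delta)n/k$ agents. With no slack, we show that the factor $2-\Omega(1/\log(1+\min\{k,\lceil n/k\rceil\}))$ is achievable in every dimension, in polynomial time when $k$ is fixed. Also with no slack, there is a lottery over 2-proportionally fair clusterings under which each coalition's expected improvement factor is below 2 by an absolute constant. Our constants are small. Whether a single clustering can always beat 2 by an absolute constant with no slack remains open.

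## 1 Introduction

When cluster centers are public facilities, a group that makes up a $1/k$ fraction of the population has a claim to one of the $k$ centers. Chen et al. [6] formalized this claim as *proportional fairness*: no such group should be able to name a location that is more than $\rho$ times closer to each of its members. Their *greedy capture* algorithm achieves $\rho=1+\sqrt2$ in every metric space.

Micha and Shah [14] studied the case where centers may be placed anywhere in $\mathbb R^t$. For the Euclidean distance, they proved that greedy capture achieves $\rho=2$ and that no algorithm can guarantee less than $2/\sqrt3$. Greedy capture is NP-hard to implement when $t$ is part of the input, and their polynomial-time variant achieves any constant factor above 2. For learning from samples, both papers also use a relaxation in which only coalitions of at least $(1+\delta)n/k$ agents may deviate.

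Cookson, Deltl and Oh [8] recently used Scarf's theorem to extend the factor 2 to every metric space in which the agents' locations are feasible centers. In that generality, 2 is optimal. For arbitrary feasible centers, the same authors proved a lower bound of 2.1508 [7]. Euclidean factors below 2 are known for one center facing majority coalitions, which is the $\beta$-plurality problem [1, 9, 12]. For general $k$, the best published Euclidean bound of which we are aware is still 2. We refer to Aziz et al. [2] for other proportionality axioms in clustering.

### 1.1 Our Contribution

All our results concern the Euclidean distance with unrestricted centers, and all hold in every dimension. For $\delta\in(0,1]$, let
$$\varepsilon(\delta)=\frac{1}{1000\,(\lceil\log_2(1/\delta)\rceil+10)} .$$

In Section 3, we study coalitions that improve by a factor close to 2, starting from the Apollonius balls of Micha and Shah. Such a coalition cannot meet two well-separated clusters of about its own radius. If it meets one, a slight move of that cluster's center can stop it.

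In Section 4, we combine these facts with a local search over families of disjoint clusters. A cluster that we want to insert may overlap arbitrarily many larger ones, so a single exchange need not make progress. A matching argument shows that either a batch of exchanges makes progress, or very few additional centers suffice. Using a power of the weights as a potential is familiar from weighted set packing [4, 5]. The rigidity of nearly tight Euclidean configurations has been exploited for other clustering objectives, for example by Lee and Shin [13].

In Section 5, we prove our main result (Theorem 11 and Corollary 12). For every fixed $\delta$, the factor $2-\varepsilon(\delta)$ is achievable in polynomial time, either with $k$ centers against coalitions of size $(1+\delta)n/k$, or with at most $(1+\delta)k$ centers against coalitions of size $n/k$. For the original definition, with no slack, we obtain the factor
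$$2-\frac{1}{1000\,(\lceil\log_2 s\rceil+11)},\qquad s=\min\{k,\lceil n/k\rceil\}.$$

Finally, in Section 6, we show that there is a lottery over 2-proportionally fair $k$-clusterings under which each fixed coalition of at least $n/k$ agents, with probability at least $7/8$, cannot improve by a factor of more than $2-10^{-4}$.

## 2 Preliminaries

Let $\mathcal N$ be a set of $n$ agents located in $\mathbb R^t$. We identify agents with their locations, although several agents may share one. We write $|x-y|$ for the Euclidean distance. The cost of agent $i$ under a finite set of centers $X\subset\mathbb R^t$ is $d(i,X)=\min_{x\in X}|i-x|$, with $d(i,\emptyset)=\infty$.

▶ **Definition 1.** *A set $S\subseteq\mathcal N$ $\rho$-blocks $X$ if there is $y\in\mathbb R^t$ with $\rho|i-y|<d(i,X)$ for all $i\in S$. For a positive integer $q$, the set $X$ is $(\rho,q)$-fair if no set of $q$ agents $\rho$-blocks it. A set of $k$ centers is $\rho$-proportionally fair if it is $(\rho,\lceil n/k\rceil)$-fair, and $\rho$-proportionally fair to $(1+\delta)$-deviations if it is $(\rho,\lceil(1+\delta)n/k\rceil)$-fair.*

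Subsets of a blocking set also block, so fairness rules out larger coalitions too. Adding centers preserves fairness, so it suffices to open at most $k$.

We call an instance *nondegenerate* if no $q$ agents share a location. If at least $q$ agents do, we open a center there and delete them. They have cost zero and cannot belong to a blocking set. Since each such center removes at least $q$ agents, it suffices to prove our results for nondegenerate instances.

For a finite nonempty set $S$, let $c(S)$ and $r(S)$ be the center and radius of its smallest enclosing ball. The point $c(S)$ is a convex combination of points of $S$ on the boundary of that ball. Averaging with these coefficients gives
$$\max_{i\in S}|i-a|^2\ \ge\ r(S)^2+|a-c(S)|^2\qquad\text{for all }a\in\mathbb R^t. \tag{1}$$

We use the following core-set theorem of Bădoiu and Clarkson.

▶ **Proposition 2** ([3]). *For every finite nonempty $S\subset\mathbb R^t$ and every $\varepsilon>0$, there is $S'\subseteq S$ with $|S'|\le\lceil2/\varepsilon\rceil+1$ such that all points of $S$ lie within $(1+\varepsilon)r(S)$ of $c(S')$.*

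Slack alone does not improve greedy capture. On a line, put two agents at each of $\pm1$ and three at each of $\pm(3+\eta)$, where $\eta>0$ is small. Take two distant copies and let $k=5$, so that $n/k=4$. Greedy capture opens only the origin of each copy. The five agents at $1$ and $3+\eta$ can all improve by the factor $(4+\eta)/(2+\eta)$. Its factor is therefore 2 even for $\delta=1/4$.

## 3 Geometry of Blocking Coalitions

The ball in the first lemma is the Apollonius ball used in [14].

▶ **Lemma 3.** *Let $\rho>1$, and let $S$ be a finite nonempty set with $\rho|i-y|<|i-x|$ for all $i\in S$. Write $c=c(S)$, $r=r(S)$, and*
$$a=y+\frac{y-x}{\rho^2-1},\qquad R=\frac{\rho|x-y|}{\rho^2-1}.$$
*Then $|a-x|=\rho R$, and $|i-a|<R$ for all $i\in S$. Moreover:*

1. $r^2+|a-c|^2<R^2$;
2. $|i-x|>(\rho-1)R>(\rho-1)r$ *for all* $i\in S$;
3. $|c-x|\ge\sqrt{\rho^2-1}\;r$.

Proof. The equality $|a-x|=\rho R$ is immediate. Expanding the squares gives
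$$|i-x|^2-\rho^2|i-y|^2=(\rho^2-1)\,(R^2-|i-a|^2),$$
so $|i-a|<R$. Part 1 follows from (1), and part 2 from the triangle inequality and part 1. By Cauchy–Schwarz, $\sqrt{\rho^2-1}\,r+\sqrt{R^2-r^2}\le\rho R$. Hence $|c-x|\ge\rho R-\sqrt{R^2-r^2}\ge\sqrt{\rho^2-1}\,r$. ◀

For the rest of this section, fix a nondegenerate instance with quota $q$, and let
$$0<\varepsilon\le10^{-4},\qquad \rho=2-\varepsilon,\qquad \Lambda=1.036 .$$

▶ **Definition 4.** *A cluster $A$ consists of a set $T_A$ of $q$ agents and a point $c_A$. Its radius is $r_A=\max_{i\in T_A}|i-c_A|>0$.*

- *Clusters $A$ and $B$ **meet** if $T_A\cap T_B\ne\emptyset$.*
- *They are **separated** if one radius is more than twice the other, or if $|c_A-c_B|\ge1.7\min\{r_A,r_B\}$.*
- *They are **compatible** if they are separated and do not meet. A **packing** is a family of pairwise compatible clusters.*
- *A set $X$ **represents** $A$ if it contains a point within $16\varepsilon r_A$ of $c_A$.*
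- *A cluster $B$ is a **violator** of $X$ if $T_B$ $\rho$-blocks $X$ and $r_B\le(1+\varepsilon)r(T_B)$.*

A packing has at most $n/q$ clusters. No cluster is separated from itself.

▶ **Lemma 5.** *Let $B$ be a violator of $X$, and let $\mathcal F$ be a family of pairwise separated clusters, all represented by $X$.*

1. *$B$ is separated from every $A\in\mathcal F$.*
2. *If $A\in\mathcal F$ meets $B$, then $r_B\le(1+20\varepsilon)r_A$.*
3. *At most one $A\in\mathcal F$ meets $B$ and has $r_A<\Lambda r_B$.*

Proof. Write $c=c(T_B)$ and $r=r(T_B)$, so that $r\le r_B\le(1+\varepsilon)r$. Let $y$ witness that $T_B$ blocks $X$. Lemma 3 applies to every $x\in X$ with this same $y$.

For part 1, we may assume $r_A\le2r_B$. The point $x\in X$ representing $A$ then satisfies $|x-c_A|\le32\varepsilon r_B\le0.004r$. By (1), $|c_B-c|\le\sqrt{2\varepsilon+\varepsilon^2}\,r\le0.015r$. By Lemma 3, $|c-x|\ge1.73r$. Thus $|c_B-c_A|\ge1.711r\ge1.7r_B$.

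For part 2, take $i\in T_A\cap T_B$, and let $R$ be the radius in Lemma 3 for the point $x$ representing $A$. Then
$$r<R<\frac{|i-x|}{1-\varepsilon}\le\frac{1+16\varepsilon}{1-\varepsilon}\,r_A. \tag{2}$$
The claim follows because $(1+\varepsilon)(1+16\varepsilon)/(1-\varepsilon)\le1+20\varepsilon$.

For part 3, suppose that $A$ and $A'$ are two such clusters. By part 2, both radii lie in $[0.998r,\,1.037r]$. As $A$ and $A'$ are separated,
$$|c_A-c_{A'}|\ge1.7\cdot0.998r>1.69r.$$
Let $x,x'$ represent them, and let $a,a'$ be the corresponding points in Lemma 3. By (2), both corresponding radii are at most $(1+20\varepsilon)\Lambda r\le1.0381r$. Part 1 of Lemma 3 now gives $|a-c|,\,|a'-c|\le0.279r$. Therefore
$$|x-x'|=(\rho^2-1)\,|a-a'|\le3\cdot0.558r=1.674r.$$
It follows that $|c_A-c_{A'}|\le1.674r+32\varepsilon\cdot1.037r<1.68r$, a contradiction. ◀

The next lemma shows that moving a center slightly toward one neighboring cluster also protects the neighbors of similar radius that are incompatible with it.

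▶ **Lemma 6.** *Let $B$ and $B'$ be clusters that meet a cluster $A$ and have radii in $[(1-\varepsilon)r_A,\,(1+20\varepsilon)r_A]$. Suppose that $B'$ is separated from $A$, and that $B$ and $B'$ are not compatible (possibly $B=B'$). Let*
$$x=c_A+7\varepsilon\,(c_{B'}-c_A).$$
*Then $|x-c_A|\le16\varepsilon r_A$, and $B$ is not a violator of any set containing $x$.*

Proof. Normalize so that $c_A=0$ and $r_A=1$. Since $B'$ meets $A$ and is separated from it, $1.69\le|c_{B'}|\le2.002$. In particular, $|x|\le16\varepsilon$.

Suppose that $B$ is a violator of a set containing $x$. Apply Lemma 3 to $T_B$ and $x$, and use its notation. Fix $i\in T_A\cap T_B$. We have $r\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. As in (2), this gives
$$1-2\varepsilon<R\le1+18\varepsilon\qquad\text{and}\qquad|i-x|>1-3\varepsilon. \tag{3}$$

We first show that $c_B$ is close to the point $2i$. By the parallelogram law,
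$$\begin{aligned}|a+x-2i|^2&=2|a-i|^2+2|x-i|^2-|a-x|^2\\&\le2(1+16\varepsilon)^2-(\rho^2-2)R^2\\&\le2(1+16\varepsilon)^2-2(1-2\varepsilon)^3\ \le\ 77\varepsilon .\end{aligned}$$
By Lemma 3, $|a-c|^2\le(1+18\varepsilon)^2-(1-2\varepsilon)^2\le41\varepsilon$. By (1), $|c-c_B|^2\le r_B^2-r^2\le2.1\varepsilon$. Hence
$$|2i-c_B|\le\big(\sqrt{77}+\sqrt{41}+\sqrt{2.1}\big)\sqrt\varepsilon+16\varepsilon\le0.17 .$$

The clusters $B$ and $B'$ either meet or are not separated. In both cases $|c_B-c_{B'}|\le2.004$, so $|2i-c_{B'}|\le2.18$. Also, (3) gives $|i|\ge1-19\varepsilon\ge0.998$. Thus
$$4\langle i,c_{B'}\rangle=4|i|^2+|c_{B'}|^2-|2i-c_{B'}|^2\ge4(0.998)^2+1.69^2-2.18^2>2 .$$
Since $|i|\le1$, we conclude that
$$|i-x|^2=|i|^2-14\varepsilon\langle i,c_{B'}\rangle+|x|^2\le1-7\varepsilon+256\varepsilon^2<(1-3\varepsilon)^2,$$
which contradicts (3). ◀

## 4 Capture with Exchanges

In this section, the instance is nondegenerate. The algorithm takes an integer $m\ge2$ and a radius bound $H\in(0,\infty]$. Set
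$$M=2^m,\qquad p=20(m+8),\qquad \varepsilon=\frac1{50p}=\frac1{1000(m+8)}\le10^{-4}.$$
Since $\Lambda^{20}>2$, we have $\Lambda^p\ge256M$. The *weight* of a cluster is $w(A)=r_A^{-p}$, and the weight of a family is the sum of its members' weights.

Let $\mathcal C$ be the set of points $c(S')$, over all nonempty $S'\subseteq\mathcal N$ with $|S'|\le\lceil2/\varepsilon\rceil+1$. A cluster $B$ is *admissible* if $c_B\in\mathcal C$ and $r_B\le H$.

▶ **Definition 7.** *Fix a packing $\mathcal I$. A **candidate** is an admissible cluster $B$ that is separated from all clusters of $\mathcal I$ and meets at most one $A\in\mathcal I$ with $r_A<\Lambda r_B$. If this $A$ exists, it is the **anchor** of $B$.*

- *A candidate $B$ is **strong** if it has no anchor, or if its anchor $A$ satisfies $r_B\le(1-\varepsilon)r_A$.*
- *It is **weak** if its anchor $A$ satisfies $(1-\varepsilon)r_A<r_B\le(1+20\varepsilon)r_A$.*

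*A **move** $Q$ consists either of one strong candidate, or of two compatible weak candidates with the same anchor. Its radius $r_Q$ is the largest radius of its clusters. Its **light neighbors** are the clusters of $\mathcal I$, other than its anchor, that meet a cluster of $Q$.*

If $Q$ is a single candidate with anchor $A$, then $w(A)\le(1-\varepsilon)^pw(Q)$. If $Q$ is a pair with anchor $A$, then $w(Q)\ge2(1+20\varepsilon)^{-p}w(A)\ge2e^{-2/5}w(A)>\frac43w(A)$. A light neighbor has radius at least $\Lambda r_B$ for some $B\in Q$. Therefore
$$w(A)\le e^{-1/50}\,w(Q)\ \text{ if $A$ is the anchor},\qquad w(A)\le\frac{w(Q)}{256M}\ \text{ if $A$ is a light neighbor}. \tag{4}$$

**Algorithm 1** Capture with Exchanges.

1. Start with $\mathcal I=\emptyset$.
2. Build a *layer* $\mathcal L_1$ of moves, starting from the empty layer. A move is eligible if its clusters are compatible with all clusters already in the layer. While an eligible move exists, add one of smallest radius.
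3. Build a layer $\mathcal L_2$ in the same way, using only moves whose clusters are separated from all clusters of $\mathcal L_1$.
4. For each layer, form the bipartite graph that joins $4M$ copies of each of its moves to the light neighbors of that move. Compute a maximum matching in each of the two graphs.
5. If some copy is unmatched, choose one. Let $Z$ be the set of copies reachable from it by alternating paths, including itself, and let $\mathcal J$ be the set of moves with a copy in $Z$. Delete from $\mathcal I$ every cluster that meets a cluster of $\mathcal J$, insert all clusters of $\mathcal J$, and return to step 2.
6. Otherwise, call $B'$ a *target* of $A\in\mathcal I$ if it is a weak candidate with anchor $A$, is separated from all clusters of $\mathcal L_1$, and meets no cluster of $\mathcal L_1$ of radius at most $(1+20\varepsilon)r_A$. If $A$ has a target, choose one target $B'$ and open the center $c_A+7\varepsilon(c_{B'}-c_A)$. If it has none, open $c_A$.
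7. Open $c_D$ for every cluster $D$ of the two layers. Return the set $X$ of open centers.

We first show that the batch exchange in step 5 makes progress.

▶ **Lemma 8.** *After an exchange in step 5, $\mathcal I$ is still a packing of admissible clusters, and its weight has increased by at least $\frac1{250}\sum_{Q\in\mathcal J}w(Q)>0$.*

Proof. The inserted clusters belong to one layer, so they are pairwise compatible. They are candidates, so they are admissible and separated from all old clusters. Every old cluster that meets one of them is deleted. Hence the result is a packing.

Since the matching is maximum, every neighbor of $Z$ is matched to a copy in $Z$. All copies of a move have the same neighbors. Thus every light neighbor of a move in $\mathcal J$ is matched to a copy of some move in $\mathcal J$, and we charge it to that move. Each move is charged for at most $4M$ clusters, all of which are its own light neighbors. Every other deleted cluster is the anchor of a move in $\mathcal J$. By (4), the deleted weight is at most
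$$\sum_{Q\in\mathcal J}\Big(e^{-1/50}+\frac{4M}{256M}\Big)w(Q)\le0.996\sum_{Q\in\mathcal J}w(Q).$$
The inserted weight is $\sum_{Q\in\mathcal J}w(Q)$, and $\mathcal J$ is nonempty. ◀

▶ **Theorem 9.** *On a nondegenerate instance, Algorithm 1 terminates and opens at most $(1+1/M)\,n/q$ centers. If $q\le M$, it opens at most $n/q$. No set $S$ of $q$ agents with $(1+\varepsilon)r(S)\le H$ can $(2-\varepsilon)$-block its output.*

Proof. There are finitely many admissible clusters, so Lemma 8 implies termination.

At termination all copies are matched. Each layer therefore has at most $|\mathcal I|/(4M)$ moves, each with at most two clusters. Hence $|X|\le(1+1/M)|\mathcal I|\le(1+1/M)n/q$. The clusters of $\mathcal I$ have disjoint agent sets, so a move has at most $2q$ light neighbors. If $q\le M$, its $4M$ copies cannot all be matched. Both final layers are then empty, and $|X|\le n/q$.

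For fairness, we use the following property of the layers.

(∗) *Let $j\in\{1,2\}$, and let $Q$ be a move whose clusters are separated from all clusters of $\mathcal L_1$ and $\mathcal L_j$. Then some cluster of $\mathcal L_j$ of radius at most $r_Q$ meets a cluster of $Q$.*

To see this, consider $\mathcal L_j$ just before it first receives a move of radius greater than $r_Q$, or when it is complete if this never happens. At that moment $Q$ is not eligible. All separation requirements hold, so a cluster of $Q$ meets a cluster already in the layer. All such clusters have radius at most $r_Q$.

Now suppose that a set $S$ as in the statement $(2-\varepsilon)$-blocks $X$. By Proposition 2, there is an admissible violator $B$ with $T_B=S$. Let $\mathcal F$ consist of all clusters of $\mathcal I$, $\mathcal L_1$ and $\mathcal L_2$. They are pairwise separated by construction. The set $X$ represents them all, by Lemma 6 in the case of shifted centers. Lemma 5 thus shows that $B$ is separated from all of $\mathcal F$ and is a strong or weak candidate.

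- **Case 1: $B$ is strong.** Then $\{B\}$ is a move. By (∗), each layer contains a cluster of radius at most $r_B$ that meets $B$. These two clusters are separated, hence distinct. This contradicts part 3 of Lemma 5.

- **Case 2: $B$ is weak, with anchor $A$.** We have
$$(1+20\varepsilon)r_A<\frac{1+20\varepsilon}{1-\varepsilon}\,r_B<\Lambda r_B.$$
Since $A$ already meets $B$, part 3 of Lemma 5 shows that no cluster of $\mathcal L_1$ of radius at most $(1+20\varepsilon)r_A$ meets $B$. So $B$ is a target of $A$, and step 6 shifted the center of $A$ toward some target $B'$.

  If $B$ and $B'$ were compatible, they would form a move of radius at most $(1+20\varepsilon)r_A$. Property (∗) with $j=1$ would then contradict the fact that both are targets. Hence they are not compatible. By Lemma 6, $B$ is not a violator, which is again a contradiction. ◀

## 5 Computational Aspects

Theorem 9 does not yet give a polynomial running time, because the weights can span an exponential range. We remove this problem by splitting the agents according to their local scale.

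In a nondegenerate instance with $n\ge q$, let $\ell(i)>0$ be the radius of the smallest ball centered at $i$ that contains at least $q$ agents. This is the neighborhood radius of Jung, Kannan and Lutz [11].

▶ **Lemma 10.** *Let $1.9\le\rho\le2$. Among the sets of $q$ agents that $\rho$-block $X$, let $S$ have the smallest radius. Then $r(S)/4\le\ell(i)\le2r(S)$ for all $i\in S$.*

Proof. The upper bound holds for every set of $q$ agents, since the set lies within $2r(S)$ of each of its members. Suppose that $\ell(i)<r(S)/4$, and let $S'$ consist of $q$ agents within $\ell(i)$ of $i$. Then $r(S')<r(S)$, so $S'$ does not block $X$. Taking $y=i$, we find $j\in S'$ with $d(j,X)\le2\ell(i)$. Thus $d(i,X)\le3\ell(i)<\frac34r(S)$, contradicting part 2 of Lemma 3. ◀

We can now prove the main theorem. The choice of overlapping blocks follows the shifting technique of Hochbaum and Maass [10].

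▶ **Theorem 11.** *Let $\delta\in(0,1]$. For any $n$ agents in any $\mathbb R^t$ and any integer $1\le q\le n$, there is a $(2-\varepsilon(\delta),\,q)$-fair set of at most $(1+\delta)n/q$ centers. For rational coordinates, it can be computed deterministically in time*
$$2^{O(\delta^{-1}\log(2/\delta))}\cdot n^{O(\log(2/\delta))}$$
*times a polynomial in the input length.*

Proof. As explained in Section 2, we may assume that the instance is nondegenerate. If fewer than $q$ agents remain after that reduction, we are done. Take $m=\lceil\log_2(1/\delta)\rceil+2$, so that $4/\delta\le M<8/\delta$ and $\varepsilon=\varepsilon(\delta)$.

Call $\lfloor\log_8\ell(i)\rfloor$ the *level* of agent $i$. Choose $u\in\{0,\dots,M-1\}$ such that at most $n/M$ agents have level congruent to $u$ modulo $M$. For $j\in\mathbb Z$, let the block $\mathcal N_j$ consist of the agents with level in $[u+jM,\ u+(j+1)M]$, and put $\lambda_j=8^{u+jM}$. On each block with at least $q$ agents, run Algorithm 1 with quota $q$ and $H_j=8^{M+2}\lambda_j$. Let $X$ be the union of the outputs.

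*Number of centers.* An agent lies in two blocks if its level is congruent to $u$, and in one block otherwise. By Theorem 9,
$$|X|\le(1+1/M)^2\,n/q\le(1+\delta)\,n/q.$$

*Fairness.* Suppose that some $q$ agents $(2-\varepsilon)$-block $X$, and choose such a set $S$ of smallest radius. By Lemma 10, the values $\ell(i)$ for $i\in S$ differ by a factor of at most 8. Hence $S$ occupies at most two consecutive levels and lies in some block $\mathcal N_j$. For $i\in S$, we also have $(1+\varepsilon)r(S)\le8\ell(i)\le H_j$. As $S$ blocks $X$, it blocks the output for $\mathcal N_j$. This contradicts Theorem 9.

*Number of exchanges.* Every cluster in $\mathcal N_j$ has radius at least $\lambda_j/2$, so every packing has weight at most $n(\lambda_j/2)^{-p}$. By Lemma 8, each exchange adds at least $H_j^{-p}/250$. The number of exchanges in a block is thus at most
$$250\,n\,(2\cdot8^{M+2})^p=2^{O(Mp)}\,n.$$
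There are at most $2n$ nonempty blocks.

*Time per round.* The set $\mathcal C$ has $n^{O(1/\varepsilon)}$ points. Each is the circumcenter of an affinely independent set of $O(1/\varepsilon)$ agents, so $\mathcal C$ can be computed by enumeration and rational linear algebra.

To find an eligible move of smallest radius, we enumerate its anchor, if any. For each of its one or two clusters, we also enumerate the center, a member farthest from that center, and a member shared with the anchor, if any. These choices fix the radii, and hence decide all radius and separation conditions. They also determine which agents each cluster may use. These are the agents in its ball that belong neither to the current layer nor to a non-anchor cluster of $\mathcal I$ with radius less than $\Lambda$ times its own.

It remains to choose one or two disjoint sets of $q$ allowed agents that contain the prescribed members. This is a bipartite matching problem. Targets are found in the same way. All comparisons can be made on squared distances, which are rational. A round therefore takes time polynomial in $|\mathcal C|$ and the input length. Since $p$ and $1/\varepsilon$ are $O(\log(2/\delta))$, the stated bound follows. ◀

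▶ **Corollary 12.** *For any $n$ agents in any $\mathbb R^t$, any $k\ge1$, and any $\delta\in(0,1]$, the following exist.*

1. *A set of $k$ centers that is $(2-\varepsilon(\delta))$-proportionally fair to $(1+\delta)$-deviations.*
2. *A set of at most $(1+\delta)k$ centers that is $(2-\varepsilon(\delta),\lceil n/k\rceil)$-fair.*
3. *A set of $k$ centers that is $\rho$-proportionally fair, where*
$$\rho=2-\frac1{1000\,(\lceil\log_2s\rceil+11)},\qquad s=\min\{k,\lceil n/k\rceil\}.$$

*For rational input, the first two can be computed in polynomial time when $\delta$ is fixed, and the third when $k$ is fixed.*

Proof. For part 1, apply Theorem 11 with $q=\lceil(1+\delta)n/k\rceil$. If this exceeds $n$, there is nothing to prove. For the other parts, let $q=\lceil n/k\rceil$. Part 2 is then immediate.

Taking $\delta=1/(2k)$ in part 2 gives at most $k+\frac12$, hence at most $k$, centers. This proves part 3 when $s=k$. When $s=q<k$, apply Theorem 9 with $H=\infty$ and $m=\lceil\log_2q\rceil+3$. Then $q\le M$, so at most $n/q\le k$ centers are opened. In this last case $n<k^2$, so for fixed $k$ there are only constantly many packings. ◀

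## 6 Randomized Clustering

The gain in part 3 of Corollary 12 vanishes slowly when both $k$ and $n/k$ grow. In this section, we obtain an absolute gain for each coalition in expectation, with no slack, while keeping the factor 2 in every outcome. The proof uses randomly shifted weight classes, a device also used with local search by Singer and Thiery [15]. We make no claim about running time here.

▶ **Theorem 13.** *For any $n$ agents in any $\mathbb R^t$ and any $k\ge1$, there is a finitely supported distribution over sets $X$ of $k$ centers such that:*

1. *every $X$ in its support is 2-proportionally fair;*
2. *each fixed set of at least $\lceil n/k\rceil$ agents $(2-10^{-4})$-blocks $X$ with probability at most $1/8$.*

Thus the expected improvement factor of each such coalition is at most $2-\frac78\cdot10^{-4}$, even if it chooses its new center after seeing $X$.

Proof. Let $q=\lceil n/k\rceil$. It suffices to consider nondegenerate instances and sets of exactly $q$ agents. Use Definition 7 with $m=2$, so that $p=200$ and $\varepsilon=10^{-4}$. In this proof, the admissible clusters are the pairs $(S,c(S))$ with $|S|=q$.

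Draw $U$ uniformly from $[0,1)$, and divide the positive reals into the classes $[\Lambda^{j+U},\Lambda^{j+1+U})$ for $j\in\mathbb Z$. Assign each cluster to the class of its radius. Choose a packing $\mathcal I$ of admissible clusters whose vector of class weights is lexicographically largest, with classes of smaller radii compared first. Call $A\in\mathcal I$ *interior* if $r_A$ and $(1+20\varepsilon)r_A$ lie in the same class.

Apart from its anchor, every cluster of $\mathcal I$ that meets a candidate lies in a later class than that candidate. This has two consequences.

- Every candidate $B$ has an anchor $A$ with $r_A\le r_B$. Otherwise, inserting $B$ and deleting the clusters it meets would increase the weight of its class and leave earlier classes unchanged.
- No two weak candidates with the same interior anchor $A$ are compatible. By the first consequence, both lie in the class of $A$. Their total weight exceeds $w(A)$ by (4), so inserting both would again improve $\mathcal I$.

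For each interior $A$ that is the anchor of a weak candidate, choose one such candidate $B'$ and open $c_A+7\varepsilon(c_{B'}-c_A)$. For every other $A\in\mathcal I$, open $c_A$. The resulting set $X$ has at most $n/q\le k$ centers and represents every cluster of $\mathcal I$. The classes of the finitely many relevant numbers are constant on each of finitely many intervals of $U$, and we fix one outcome for each interval.

Suppose that a set $S$ of $q$ agents $(2-\varepsilon)$-blocks $X$. Then $B=(S,c(S))$ is a violator. By Lemma 5 and the first consequence, it is a weak candidate whose anchor $A$ satisfies
$$r_A\le r(S)\le(1+20\varepsilon)r_A.$$
By the second consequence and Lemma 6, $A$ is not interior.

It follows that $c_A\in X$. An agent $i\in S\cap T_A$ has $|i-c_A|\le r(S)$, so by part 2 of Lemma 3, $S$ does not 2-block $X$. Every 2-blocking set is also $(2-\varepsilon)$-blocking, so this proves part 1.

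Since $A$ is not interior, some class endpoint lies in $(r_A,\,1.002r_A]$. This interval is contained in $[r(S)/1.002,\ 1.002\,r(S)]$, which does not depend on $U$. The probability that the latter contains an endpoint is $2\ln1.002/\ln1.036<1/8$. This proves part 2. ◀

## 7 Discussion

We have shown that the factor 2 for Euclidean proportional fairness can be beaten efficiently, and uniformly in $n$, $k$ and the dimension, once any fixed positive slack is allowed.

We have not shown that an absolute constant below 2 is always achievable by a single set of $k$ centers against coalitions of size $\lceil n/k\rceil$. The obstacle for our method is a small cluster that meets very many larger ones. Making the weights steeper reduces the number of additional centers that such clusters require. It also narrows the range of radii in which two clusters outweigh one, and this trade-off produces the logarithm in our bounds. By Corollary 12, if 2 is optimal without slack, then instances that rule out the factor $2-\eta$ need both $k$ and $n/k$ to be $2^{\Omega(1/\eta)}$ as $\eta\to0$.

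Our constants were chosen to keep the calculations short. However, the margin in part 3 of Lemma 5 is only a few percent, so a large numerical improvement will probably require a different argument. It would also be interesting to obtain similar results for the $L^1$ and $L^\infty$ distances, where the geometry of Section 3 is unavailable.
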